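# Precise Thresholds for Peeling in Mixed Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed phase retrieval, each of $n$ unlabeled samples measures $|\langle a,x_j\rangle|$ for one of $\ell$ independent signals in $\mathbb R^d$, chosen with probabilities $\alpha_1\ge\dots\ge\alpha_\ell$. Optimized spectral estimators correlate with $x_j$ once $n/d>1/(2\alpha_j^2)$, whatever the other weights are. We ask what $x_j$ costs if the heavier signals are learned first and their samples are removed.

Put $s_j=(\alpha_j+\dots+\alpha_\ell)/(2\alpha_j^2)$. We show that the information-theoretic threshold for weak recovery of $x_j$ is the median of $1/\alpha_{j-1}$, $s_j$ and $1/\alpha_j$. This holds for all weights outside an explicit window, inside which our bounds differ by less than 20%. In particular, the spectral threshold of a signal is optimal exactly when that signal generates at least half of the data. A signal outweighed by those after it passes directly from undetectable correlation to exact recovery.

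We also give a polynomial-time algorithm that recovers $x_j$ exactly when $n/d\ge C\max_{i\le j}s_i$. Under a hardness hypothesis that we verify for low-degree polynomials, this is optimal up to the universal constant $C$. For weights $\alpha_j\propto j^{-\gamma}$, the statistical, efficient and spectral thresholds then grow as $j^{\gamma}$, $j^{\gamma+1}$ and $j^{2\gamma}$.

**Key words.** Mixed generalized linear models, phase retrieval, spectral estimator, weak recovery, all-or-nothing transition, scaling laws.

## 1 Introduction

We study the estimation of unit vectors $x_1,\dots,x_\ell\in\mathbb R^d$ from the observations

$$y_i=\big|\langle a_i,x_{\upsilon_i}\rangle+\sigma\varepsilon_i\big|,\qquad i\in[n]. \tag{1.1}$$

The Gaussian covariates $a_i$ are known. The label $\upsilon_i$ is hidden and equals $j$ with probability $\alpha_j$. We let $n/d\to\delta$, and our main interest is the noiseless case $\sigma=0$.

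Zhang, Mondelli and Venkataramanan [1] analyzed spectral estimators for mixed generalized linear models (GLMs), of which (1.1) is a basic example. These estimators are leading eigenvectors of

$$D=\frac1n\sum_{i=1}^n\mathcal T(y_i)\,a_ia_i^\top . \tag{1.2}$$

For $\sigma=0$, they found that the best preprocessing function $\mathcal T$ gives a positive overlap with $x_j$ when $\delta$ exceeds

$$\delta_j^{\rm spec}=\frac1{2\alpha_j^2}.$$

They prove this for $\ell=2$ and describe the extension to any fixed $\ell$. On the other side, revealing the labels shows that every method needs $\delta\ge1/(2\alpha_j)$. They report that a direct second moment calculation does not improve this *genie bound*, and they leave the gap open.

The spectral threshold depends on $\alpha_j$ alone, because the samples of the other signals act as noise. Those samples are not noise, however. Once a signal is known, its samples can be recognized and deleted, an operation that we call *peeling*. This suggests two questions.

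> *How many samples does the $j$-th signal need, if the other signals may be learned first?*
>
> *How much of the saving is available in polynomial time?*

### 1.1 Main contributions

Order the weights decreasingly, and define

$$R_j=\sum_{k\ge j}\alpha_k,\qquad s_j=\frac{R_j}{2\alpha_j^2},\qquad \Delta_j=\max_{i\le j}s_i . \tag{1.3}$$

Thus $s_j$ is the spectral threshold of $x_j$ after the first $j-1$ signals have been peeled. For $\sigma=0$ our findings are the following.

- The threshold for weak recovery of $x_1$ is $\min\{1/(2\alpha_1^2),\,1/\alpha_1\}$, and no signal can be weakly recovered below it (Theorem 3.1). With two components, the spectral threshold of [1] is therefore optimal for the first signal among all estimators. This last conclusion holds for every $\sigma\ge0$.

- The threshold of $x_j$ is the median of $1/\alpha_{j-1}$, $s_j$ and $1/\alpha_j$, outside an explicit window of weights (Theorem 3.2). With two components and $\alpha_1\ge2/3$, the genie bound is exact for the second signal. So the gap left in [1] closes at its upper end for one signal and at its lower end for the other.

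- A polynomial-time algorithm recovers $x_1,\dots,x_j$ exactly when $\delta\ge C\Delta_j$ (Theorem 3.6). Under a hardness hypothesis, no such algorithm weakly recovers $x_j$ when $\delta<\Delta_j$ (Theorem 3.7).

- For power-law weights, these results give three different scaling laws (Corollary 3.8).

The table evaluates the formulas in three examples.

| Weights | Genie bound | True threshold | Spectral threshold |
|---|---|---|---|
| (0.8, 0.2) | 0.63, 2.5 | 0.78, 2.5 | 0.78, 12.5 |
| (0.6, 0.4) | 0.83, 1.25 | 1.39, between 1.39 and 1.67 | 1.39, 3.13 |
| (0.45, 0.4, 0.15) | 1.11, 1.25, 3.33 | 2.22, 2.22, 3.33 | 2.47, 3.13, 22.2 |

**Proof techniques.** In the noiseless limit, the second moment of the likelihood ratio blows up for every $\delta>1/2$, whatever the weights. Two rare events are responsible: a component may receive too many samples, or its responses may be too large. We exclude both. The remaining computation reduces to one scalar inequality (Lemma A.1), which yields both branches of the threshold. Our algorithm refines a spectral estimate until it is exact, and exactness allows the same data to be reused in every round of peeling.

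### 1.2 Related work

Precise asymptotics for (1.2) were obtained for a single signal in [2, 3], for mixtures in [1], and for multi-index models in [4, 5]. Mondelli and Montanari [3] proved that $1/2$ is the information-theoretic threshold when $\ell=1$. Troiani et al. [6] describe how learned directions help message passing to find further ones.

Variational formulas for the mutual information are known for GLMs [7] and for noisy multi-index models [8]. For a mixture they require an optimization over $\ell\times\ell$ matrices. We do not use them, and we know of no earlier explicit information-theoretic threshold for (1.1) with $\ell\ge2$. All-or-nothing transitions are known in sparse regression [9] and in complex phase retrieval with column-unitary designs [10]. Conditioning a second moment on a typical event is a standard device; see [9, 11].

Removing components one at a time is an established idea in mixed linear regression. It is used by Li and Liang [12] and by Zilber and Nadler [13], who also record the counting limit $d/\min_j\alpha_j$ for identifiability. The recent paper [14] gives a learner that is polynomial in both $d$ and $\ell$. Our concern is instead how the ratio $n/d$ depends on the whole weight profile. A gap between $1/\alpha$ and $1/\alpha^2$ for regression with a fraction $\alpha$ of clean samples is supported by statistical query bounds in [15].

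Our low-degree computation follows the method of [16] and its application to single-index models in [17]. Passing from hardness of testing to hardness of recovery is also a known approach; see [18]. The quantization model of Michaud et al. [19] derives a scaling law by postulating that each skill is learned abruptly at a fixed number of examples. Scaling laws for hierarchical multi-index models are derived in [20].

## 2 Preliminaries

We write $G\sim\mathcal N(0,1)$, and $H_m$ for the orthonormal Hermite polynomials. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

**Model.** The data $A=[a_1,\dots,a_n]^\top$ and $y$ follow (1.1), under these assumptions.

- **(A1)** The columns of $X=[x_1,\dots,x_\ell]$ are independent and uniform on the unit sphere.
- **(A2)** The labels are i.i.d., with known probabilities $\alpha_1\ge\dots\ge\alpha_\ell>0$.
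- **(A3)** The $a_i\sim\mathcal N(0,I_d)$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent of each other, of $X$ and of the labels.
- **(A4)** The number $\ell$, the weights and $\sigma$ are fixed, and $n/d\to\delta\in(0,\infty)$.

Set $I_k=\{i:\upsilon_i=k\}$ and $\Sigma_X=\sum_k\alpha_kx_kx_k^\top$. The samples with labels at least $j$ form the *$j$-th tail model*. It is again of the form (1.1), with aspect ratio $\delta R_j$ and largest weight $\alpha_j/R_j$. We use the conventions $1/\alpha_0=0$ and $\Delta_0=0$.

**Recovery.** Since weights may be tied, an estimator returns a list of unit vectors, of length bounded in $d$. It *weakly recovers* $x_j$ if, for some $\epsilon>0$, w.h.p. the list contains a vector $\hat x$ with $|\langle\hat x,x_j\rangle|\ge\epsilon$. It *exactly recovers* $x_j$ if w.h.p. the list contains $x_j$ or $-x_j$.

Let $\delta_j^{\rm it}$ be the infimum of the ratios $\delta$ at which weak recovery of $x_j$ is possible. Define $\delta_j^{\rm eff}$ in the same way for estimators that use $\mathrm{poly}(d)$ real arithmetic operations.

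## 3 Main results

### 3.1 Statistical thresholds

**Theorem 3.1 (Onset of weak recovery).** *Let $\sigma\ge0$, and suppose that*

$$\delta<(1+\sigma^2)^2\min\Big\{\frac1{2\alpha_1^2},\frac1{\alpha_1}\Big\}. \tag{3.1}$$

*Then $\sup_{\hat x}\mathbb E\langle\hat x,x_j\rangle^2\to0$ for every $j$, where the supremum is over all estimators with $\|\hat x\|\le1$. If $\sigma=0$ or $\alpha_1\ge1/2$, the right side of (3.1) equals $\delta_1^{\rm it}$.*

For the rest of this section, $\sigma=0$.

**Theorem 3.2 (Threshold of the $j$-th signal).** *The signal $x_j$ can be recovered exactly when $\delta>1/\alpha_j$. Moreover,*

$$\max_{i\le j}\,\min\Big\{s_i,\frac1{\alpha_i}\Big\}\ \le\ \delta_j^{\rm it}\ \le\ \delta_j^*:=\operatorname{median}\Big\{\frac1{\alpha_{j-1}},\,s_j,\,\frac1{\alpha_j}\Big\}. \tag{3.2}$$

*Below the lower bound, $\sup_{\hat x}\mathbb E\langle\hat x,x_j\rangle^2\to0$. The two bounds coincide unless $j\ge2$ and*

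$$\max\{s_{j-1},s_j\}<1/\alpha_{j-1}. \tag{3.3}$$

*If (3.3) holds, the lower bound is at least $\frac{1+\sqrt5}{4}\,\delta_j^*>0.8\,\delta_j^*$.*

**Remark 3.3 (All or nothing).** Suppose that $\alpha_j\le\sum_{k>j}\alpha_k$. Then $s_j\ge1/\alpha_j$, so $\delta_j^{\rm it}=1/\alpha_j$. Below this ratio no estimator correlates with $x_j$, and above it $x_j$ is determined up to sign. With known labels, weak recovery would start at half this ratio.

**Remark 3.4 (Other links).** Consider any mixed GLM in which the law of the response depends only on $|\langle a_i,x_{\upsilon_i}\rangle|$. Its data can be simulated from noiseless data, so the lower bound in (3.2) applies to it.

**Corollary 3.5 (Two components).** *Let the weights be $(\alpha,1-\alpha)$ with $\alpha\ge1/2$. Then:*

1. *$\delta_1^{\rm it}=\delta_1^{\rm eff}=1/(2\alpha^2)$;*
2. *$\delta_2^{\rm it}=1/(2(1-\alpha))$ if $\alpha\ge2/3$;*
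3. *$\delta_2^{\rm eff}=1/(2(1-\alpha))$ if $1-\alpha$ is below a universal constant.*

This corollary uses no hardness hypothesis. A sufficiently rare second signal can be found efficiently at the same threshold as if all labels were known.

### 3.2 Computational thresholds

**Theorem 3.6 (Efficient peeling).** *There is a universal constant $C\ge1$ with the following property. If $\delta\ge C\Delta_j$, a polynomial-time estimator exactly recovers $x_1,\dots,x_j$. Furthermore,*

$$\delta_j^{\rm eff}\le\max\{s_j,\ C\Delta_{j-1}\}.$$

The constant $C$ does not depend on $\ell$ or on the weights. The running time contains a factor $e^{O(\ell)}$, which is constant under (A4).

For the lower bound, let $\mathbb P$ be the law of $(A,y)$. Let $\mathbb Q$ be the law with the same marginals under which $A$ and $y$ are independent. Define

$$\mathrm{Adv}_N=\sup_f\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}},$$

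where $f$ ranges over polynomials of degree at most $N$ in $A$, with coefficients that are square-integrable functions of $y$. The low-degree heuristic [16] treats boundedness of $\mathrm{Adv}_N$ for $N\gg\log d$ as evidence that testing is hard. We isolate the hypothesis that we need.

> **(H)** For every weight vector and every $\delta<1/(2\alpha_1^2)$, no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with both error probabilities tending to zero.

**Theorem 3.7 (Limits of efficient peeling).**

1. *If $\delta<1/(2\alpha_1^2)$, then $\mathrm{Adv}_{\lfloor cd\rfloor}=O(1)$ for some $c>0$.*
2. *If (H) holds, then $\delta_j^{\rm eff}\ge\Delta_j$ for every $j$.*

Under (H), therefore, $\Delta_j\le\delta_j^{\rm eff}\le C\Delta_j$, and $\delta_j^{\rm eff}=s_j$ whenever $s_j\ge C\Delta_{j-1}$.

Hypothesis (H) is not proved, and noiseless problems call for some care because lattice methods can solve unmixed phase retrieval [21]. Those methods use $d+1$ samples from a single signal, so they do not contradict (H).

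### 3.3 Power-law weights

For $\bullet\in\{{\rm it},{\rm eff},{\rm spec}\}$, let $\mathcal M^\bullet(\delta)=\sum_j\alpha_j\mathbf 1\{\delta_j^\bullet>\delta\}$. This is the fraction of the population whose signal is still below its threshold.

**Corollary 3.8 (Three scaling laws).** *Let $\alpha_j\propto j^{-\gamma}$ with $\gamma>1$. For $j\le\ell/2$,*

$$\delta_j^{\rm it}\asymp j^{\gamma},\qquad \delta_j^{\rm eff}\asymp j^{\gamma+1},\qquad \delta_j^{\rm spec}\asymp j^{2\gamma}.$$

*For $\delta\ge1$ and $\ell\ge C_\gamma\delta^{1/\gamma}$,*

$$\mathcal M^{\rm it}\asymp\delta^{-\frac{\gamma-1}{\gamma}},\qquad \mathcal M^{\rm eff}\asymp\delta^{-\frac{\gamma-1}{\gamma+1}},\qquad \mathcal M^{\rm spec}\asymp\delta^{-\frac{\gamma-1}{2\gamma}}.$$

*The constants depend only on $\gamma$. Only the lower bounds on $\delta_j^{\rm eff}$ and $\mathcal M^{\rm eff}$ use (H). Every signal with $2^{\gamma+1}\le j\le\ell/2$ has an all-or-nothing transition at $1/\alpha_j$.*

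The abrupt learning postulated in [19] is thus a theorem here for unrestricted estimators. Efficient estimators pay an extra factor of order $R_j/\alpha_j\asymp j$, the effective number of components that remain to be separated.

## 4 Proof outline

**Impossibility.** We bound the posterior mass of the candidates $X'$ that overlap with $X$. Let $\tau_k$ be the squared norm of the projection of $x_k$ on the span of $X'$, and take $\sigma=0$ for this outline. After truncation, each sample with label $k$ contributes an expected likelihood factor of at most about $(1-\tau_k)^{-b}$, where $b=\max\{\alpha_1,1/2\}$. The prior contributes about $(1-\tau_k)^{d/2}$. The prior dominates when $2b\alpha_1\delta<1$, which is (3.1). Applying this to each tail model gives the lower bound in (3.2).

**Achievability.** Any $d+1$ samples fitted exactly by one vector come from one signal. Exhaustive search therefore finds $x_j$ above $1/\alpha_j$. Above $1/\alpha_{j-1}$ it removes all earlier signals, and a spectral estimator then needs only $\delta>s_j$. The better of these two routes gives the median.

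**Efficient recovery.** A spectral step locates the heaviest remaining signal to constant accuracy. A sequence of robust regression steps with shrinking bandwidth then improves the estimate. Each step halves the error, and a narrower bandwidth admits fewer samples of other signals, so the total cost is $O(d/\alpha_1^2)$. A final $\ell_1$ regression, as in [22], makes the estimate exact.

## 5 Discussion

**The remaining window.** We have not determined $\delta_j^{\rm it}$ under (3.3). For two components this concerns the second signal when $1/2<\alpha<2/3$. There, $x_1$ can be weakly recovered before it can be removed, so independent data are no longer a suitable reference model. We conjecture that the median formula holds there too.

**The efficient constant.** We have not optimized $C$. For a signal of small relative weight $\alpha$, a formal state evolution calculation gives the fixed point equation $2\delta\alpha^2=(1-q)(1+q)^2$ for the squared overlap $q$. Its right side has maximum $32/27$, which suggests this value of $C$ for slowly decaying weights. We do not prove this.

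**Noise.** Our achievability results for $j\ge2$ rely on exact deletion. With noise, a sample of $x_j$ may be compatible with several learned signals. How the saving depends on $\sigma$ and on the number of peeled signals is left open.

---

**Organization of the appendices.** Appendix A proves the impossibility claim of Theorem 3.1. Appendix B completes Theorems 3.1 and 3.2. Appendices C and D prove Theorems 3.6 and 3.7, and Appendix E proves the corollaries.

Throughout, put $r=1/(1+\sigma^2)$ and rescale the responses by $\sqrt r$, so that

$$y_i=|w_i|,\qquad w_i=\sqrt r\,\langle a_i,x_{\upsilon_i}\rangle+\sqrt{1-r}\,\varepsilon_i .$$

The $y_i$ are then i.i.d. copies of $|G|$, independent of the signals and labels.

## A Impossibility of weak recovery

For $|q|<1$, the density of a standard Gaussian pair with correlation $q$, relative to an independent pair, is the Mehler kernel

$$K_q(u,v)=\frac1{\sqrt{1-q^2}}\exp\Big(\frac{2quv-q^2(u^2+v^2)}{2(1-q^2)}\Big)=\sum_{m\ge0}q^mH_m(u)H_m(v).$$

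For $t=q^2\in[0,1)$, define

$$\kappa(t,y)=\frac{K_q(y,y)+K_q(y,-y)}2=\sum_{m\ge0}t^mH_{2m}(y)^2. \tag{A.1}$$

### A.1 A scalar inequality

**Lemma A.1.** *For all $t\in[0,1)$ and $b\ge1/2$,*

$$\Phi(b):=\mathbb E\Big[\big(1-b+b\,\kappa(t,G)\big)\,e^{-t(G^2-1)/2}\Big]\le(1-t)^{-b}.$$

*Proof.* Since $\kappa\ge1$, the function $\Phi$ is affine and positive on $[0,\infty)$, so $\log\Phi$ is concave. Also $\Phi(0)=e^{t/2}(1+t)^{-1/2}\ge1$. Hence $\log\Phi(b)\le2b\log\Phi(1/2)$, and it suffices to treat $b=1/2$.

Let $q=\sqrt t$, $U=t+\frac{1-q}{1+q}$ and $V=t+\frac{1+q}{1-q}$. Gaussian integration gives

$$\Phi(1/2)=\frac{e^{t/2}}2\Big(\frac1{\sqrt{1+t}}+\frac S{\sqrt{1-t}}\Big),\qquad S=\frac{U^{-1/2}+V^{-1/2}}2 .$$

Write $p(t)=1+t+3t^2-t^3$. Then

$$U+V=\frac{2(1+2t-t^2)}{1-t},\qquad UV=\frac{p(t)}{1-t}\ge(1+t)^2,$$

and therefore

$$S^2=\frac{U+V}{4UV}+\frac1{2\sqrt{UV}}\le\frac{1+2t-t^2}{2p(t)}+\frac1{2(1+t)} .$$

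Using $(u+v)^2\le2u^2+2v^2$ and $e^t\le(2+t)/(2-t)$, we obtain

$$(1-t)\,\Phi(1/2)^2\le\frac{2+t}{4(2-t)}\Big(\frac{3-2t}{1+t}+\frac{1+2t-t^2}{p(t)}\Big).$$

The right side is at most one, because

$$\frac{4(2-t)}{2+t}-\frac{3-2t}{1+t}-\frac{1+2t-t^2}{p(t)}=\frac{4t^2+12t^3-10t^4+2t^5}{(1+t)(2+t)\,p(t)}\ge0 .\qquad\square$$

### A.2 The posterior overlap

Let $X'$ be an independent copy of $X$, and let $\tau_k$ be the squared norm of the projection of $x_k$ on the span of $X'$. Given $X'$, the $\tau_k$ are i.i.d. $\mathrm{Beta}(\frac\ell2,\frac{d-\ell}2)$. For fixed $\theta\in(0,1)$, the beta integral gives

$$\mathbb E(1-\tau_k)^{-\theta d/2}\to(1-\theta)^{-\ell/2},\qquad \mathbb E\big[\tau_k(1-\tau_k)^{-\theta d/2}\big]=O(1/d). \tag{A.2}$$

Condition (3.1) says that $2r^2\max\{\alpha_1,1/2\}\,\alpha_1\delta<1$. Choose $\epsilon>0$ so small that

$$b:=\max\{\alpha_1,1/2\}+\epsilon\qquad\text{satisfies}\qquad\theta:=r^2\big(2b(\alpha_1\delta+\epsilon)+\epsilon\big)<1 .$$

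Define the events

$$\mathcal G=\{\|\Sigma_{X'}\|\le b\},\qquad \mathcal E=\Big\{|I_k|\le(\alpha_1\delta+\epsilon)d\ \text{ and }\ \sum_{i\in I_k}(y_i^2-1)\le\epsilon d\ \text{ for all }k\Big\}.$$

Both hold w.h.p., and their probabilities do not depend on $r$.

**The noisy case.** Suppose that $r<1$. The likelihood of $X'$, relative to the law under which $A$ and $y$ are independent, is

$$L(X')=\prod_{i=1}^n\Lambda_i,\qquad\Lambda_i=\sum_{k'}\frac{\alpha_{k'}}2\sum_{\pm}K_{\sqrt r}\big(\pm y_i,\langle a_i,x'_{k'}\rangle\big).$$

Condition on $X$, $X'$, the labels and $y$. The rows $a_i$ remain independent. Fix $i\in I_k$ and put $q_{k'}=\langle x_k,x'_{k'}\rangle$. Before conditioning on $y$, the pair $(w_i,\langle a_i,x'_{k'}\rangle)$ is standard Gaussian with correlation $\sqrt r\,q_{k'}$. By the semigroup property of the Mehler kernel, the conditional mean of $\Lambda_i$ is

$$\sum_{k'}\alpha_{k'}\,\kappa(r^2q_{k'}^2,y_i).$$

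On $\mathcal G$, for every $m\ge1$,

$$\sum_{k'}\alpha_{k'}q_{k'}^{2m}\le\tau_k^{m-1}\,x_k^\top\Sigma_{X'}x_k\le b\,\tau_k^m .$$

The coefficients in (A.1) are nonnegative. So the conditional mean of $\Lambda_i$ is at most $1-b+b\,\kappa(t_k,y_i)$, where $t_k=r^2\tau_k$.

On $\mathcal E$ we have, for every $k$,

$$1\le e^{t_k\epsilon d/2}\prod_{i\in I_k}e^{-t_k(y_i^2-1)/2}.$$

Insert these factors, drop the constraint on $y$, and integrate over $y$ using Lemma A.1. Since $e^{t}\le(1-t)^{-1}$ and $1-r^2\tau\ge(1-\tau)^{r^2}$, on $\mathcal G$ we get

$$\mathbb E\big[\mathbf 1_{\mathcal E}L(X')\mid X,X'\big]\le\prod_k(1-t_k)^{-b(\alpha_1\delta+\epsilon)d-\epsilon d/2}\le\prod_k(1-\tau_k)^{-\theta d/2}.$$

Together with (A.2), this yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal G}\,\tau_j\,L(X')\big]=O(1/d). \tag{A.3}$$

Let $Z=\mathbb E_{X'}L(X')$. This is the likelihood ratio of the data, so $\Pr(Z\le z)\le z$ for all $z>0$. Let $\tilde X$ be a draw from the posterior, which has density $L/Z$ relative to the prior. The marginal law of $\tilde X$ is the prior. Since $\langle x_j,x_j'\rangle^2\le\tau_j$, (A.3) gives

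$$\mathbb E\langle x_j,\tilde x_j\rangle^2\le\Pr(\mathcal E^c)+\Pr(\mathcal G^c)+z+O\Big(\frac1{zd}\Big).$$

The right side tends to zero for $z=d^{-1/2}$. Finally, let $M=\mathbb E[x_jx_j^\top\mid A,y]$. Every estimator with $\|\hat x\|\le1$ satisfies

$$\mathbb E\langle\hat x,x_j\rangle^2=\mathbb E\,\hat x^\top M\hat x\le(\mathbb E\|M\|_F^2)^{1/2}=\big(\mathbb E\langle x_j,\tilde x_j\rangle^2\big)^{1/2}\to0 .$$

**The noiseless case.** Choose $\epsilon$ and $\theta$ for $r=1$. The bound just proved then holds uniformly over $r<1$. Fix $n$ and $d$, and let $r\uparrow1$. By dominated convergence, the bound holds at $r=1$ for every continuous estimator with values in the unit ball. Such estimators are $L^1$-dense, under the law of the noiseless data, among all estimators with values in the unit ball. Hence the bound holds for all of them. $\square$

## B Statistical achievability (proof of Theorems 3.1 and 3.2)

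### B.1 Two estimators

Say that $z\in\mathbb R^d$ *fits* sample $i$ if $|\langle a_i,z\rangle|=y_i$.

**Lemma B.1.** *Let $\sigma=0$. Almost surely, $x_k$ fits exactly the samples in $I_k$, and every vector that fits at least $d+1$ samples is one of $\pm x_1,\dots,\pm x_\ell$.*

*Proof.* Condition on the signals and labels. The vectors $\pm x_k$ are almost surely distinct, which gives the first claim.

Suppose that $z$ fits samples $1,\dots,d+1$. Then $\langle a_i,z\rangle=\langle a_i,z_i\rangle$ for some choice of $z_i\in\{\pm x_{\upsilon_i}\}$. So the square matrix with rows $(a_i^\top,\langle a_i,z_i\rangle)$ is singular.

If the $z_i$ are not all equal, say $z_1\ne z_2$, its determinant is a nonzero polynomial in the $a_i$. To see this, take $a_1=a_2=z_1-z_2$ and complete $a_2,\dots,a_{d+1}$ to a basis. This case therefore has probability zero. If all $z_i$ are equal, then $z=z_1$ because the $a_i$ span $\mathbb R^d$. There are finitely many choices of indices and signs. $\square$

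We use the following special case of [3, Lemma 2] in its real form, which extends [2, Theorem 1].

**Fact B.2.** *Consider a GLM with one signal, Gaussian design and $n/d\to\delta$. Let $(G,Y)$ be the projection and response of a sample. Suppose that $T=\mathcal T(Y)$ is bounded, that its largest value lies in $(0,1)$ and has positive probability, and that*

$$\mathbb E\Big(\frac T{1-T}\Big)^2=\frac1\delta<\mathbb E\,\frac{T(G^2-1)}{1-T}.$$

*Then $\lambda_1(D)-\lambda_2(D)$, and the absolute overlap of the top eigenvector with the signal, converge in probability to positive constants.*

The next lemma is essentially contained in [1, 4]. We derive it from Fact B.2 in order to cover any $\ell$ and tied weights.

**Lemma B.3.** *If $2\delta\alpha_1^2r^2>1$, then for a suitable $\mathcal T$ the top $\ell$ eigenvectors of (1.2) weakly recover $x_1$.*

*Proof.* Let

$$\Gamma(y)=\min\{y^2,K\}-1,\qquad \nu=\big(\delta\,\mathbb E\,\Gamma(|G|)^2\big)^{-1/2},\qquad \mathcal T=\frac{\nu\Gamma}{1+\nu\Gamma}.$$

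As $K\to\infty$, we have $\nu\to(2\delta)^{-1/2}<1$. So $\mathcal T$ is bounded and Lipschitz for large $K$.

Suppose first that the signals are orthonormal. Let $P$ project on the orthogonal complement of $x_2,\dots,x_\ell$, and let $D_0$ be the compression of $D$ to that space. Then $D_0$ is the spectral matrix of a GLM with the single signal $x_1$, in which the response is independent of the covariate with probability $1-\alpha_1$. As $K\to\infty$,

$$\mathbb E\big[\nu\Gamma(Y)(G^2-1)\big]\to\frac{2\alpha_1r}{\sqrt{2\delta}}>\frac1\delta .$$

Thus Fact B.2 applies for a large fixed $K$. Let $(\mu,v)$ be the top eigenpair of $D_0$.

For $k\ge2$,

$$\langle x_k,Dv\rangle=\frac1n\sum_i\mathcal T(y_i)\langle a_i,x_k\rangle\langle a_i,v\rangle .$$

Given $y$, $AP$ and the absolute values $|\langle a_i,x_k\rangle|$, the signs of the $\langle a_i,x_k\rangle$ are independent and uniform. So this sum has conditional mean zero, and w.h.p. its conditional variance is $O(\log n/n)$. Combining this with Cauchy interlacing, w.h.p.

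$$\|Dv-\mu v\|=o(1),\qquad\lambda_{\ell+1}(D)\le\lambda_2(D_0)\le\mu-c \tag{B.1}$$

for a constant $c>0$. Hence $v$ is within $o(1)$ of the span of the top $\ell$ eigenvectors of $D$. One of those eigenvectors therefore has overlap with $x_1$ bounded away from zero.

Under (A1), orthonormalizing the signals moves each by $O_P(d^{-1/2})$. This changes all responses by $O_P(\sqrt{\log n/d})$, and changes $D$ by $o_P(1)$ in operator norm. The approximate eigenvector relation and the gap in (B.1) persist. $\square$

### B.2 Conclusion of the proofs

Let $\sigma=0$. Search all sets of $d+1$ samples and all signs for an exact fit. By Lemma B.1, this returns precisely the vectors $\pm x_k$ with $|I_k|>d$. So $x_j$ is exactly recovered when $\delta>1/\alpha_j$. Together with Lemma B.3 and Appendix A, this proves Theorem 3.1.

Next suppose that $\max\{1/\alpha_{j-1},s_j\}<\delta<1/\alpha_j$. W.h.p. the search finds exactly the first $j-1$ signals, and deleting their samples leaves the $j$-th tail model. Lemma B.3 applies to it, since $2\delta R_j(\alpha_j/R_j)^2=\delta/s_j>1$. Therefore

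$$\delta_j^{\rm it}\le\min\big\{1/\alpha_j,\ \max\{1/\alpha_{j-1},s_j\}\big\}=\delta_j^* .$$

For the lower bound, fix $i\le j$ and reveal which samples have labels below $i$. Those samples are independent of the signals and data of the $i$-th tail model, given its size. That size is $(\delta R_i+o(1))d$ w.h.p. By Theorem 3.1, the overlap with $x_j$ vanishes if

$$\delta R_i<\min\Big\{\frac{R_i^2}{2\alpha_i^2},\frac{R_i}{\alpha_i}\Big\},$$

that is, if $\delta<\min\{s_i,1/\alpha_i\}$. This proves (3.2).

It remains to compare the bounds. If $s_j\ge1/\alpha_{j-1}$, then $\delta_j^*=\min\{s_j,1/\alpha_j\}$, which is the term $i=j$. Otherwise $\delta_j^*=1/\alpha_{j-1}$, which is the term $i=j-1$ provided that $s_{j-1}\ge1/\alpha_{j-1}$.

In the remaining case (3.3), the lower bound is at least $\max\{s_{j-1},s_j\}$. Put $u=R_j/\alpha_{j-1}$. Since $\alpha_j\le R_j$,

$$\alpha_{j-1}\max\{s_{j-1},s_j\}\ge\max\Big\{\frac{1+u}2,\frac1{2u}\Big\}\ge\frac{1+\sqrt5}4 .\qquad\square$$

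## C Efficient peeling (proof of Theorem 3.6)

Here $\sigma=0$, and all constants are universal.

### C.1 Recovering the heaviest signal

**Proposition C.1.** *If $\delta\alpha_1^2\ge C_0$, a polynomial-time estimator exactly recovers $x_1$.*

*Proof.* Write $\alpha=\alpha_1$ and $\epsilon_0=10^{-3}$. Condition on signals with $\|X^\top X-I\|=o(1)$. Each step uses a fresh batch of samples, whose size we call $m$.

*Step 1: a starting point.* Take $m=\lceil C_1d/\alpha^2\rceil$ and $\mathcal T(y)=\mathbf 1\{y>1\}$. Then $\mathbb ED=c_0I+c_1\Sigma_X$, where $c_1=\mathbb E[\mathbf 1\{|G|>1\}(G^2-1)]>0$.

The empirical second moment matrix of $m\ge d$ i.i.d. vectors with bounded sub-Gaussian norm has operator norm error $O(\sqrt{d/m})$ w.h.p. [23, Remark 5.40]. Thus $\|D-\mathbb ED\|\le\eta\alpha$, where $\eta$ is as small as we wish if $C_1$ is large. It follows that

$$\|Dx_1-(c_0+c_1\alpha)x_1\|\le2\eta\alpha,\qquad\lambda_{\ell+1}(D)\le c_0+\eta\alpha .$$

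So $x_1$ lies within $2\eta/(c_1-\eta)$ of the span of the top $\ell$ eigenvectors. For small $\eta$, a net of size $e^{O(\ell)}$ on the unit sphere of that span contains a point within $\epsilon_0$ of $x_1$. We run the next steps from every point of the net, and analyze this one.

*Step 2: halving the error.* Let $x$ be a unit vector with $\|x-x_1\|\le\epsilon\le\epsilon_0$. Put $h=10\epsilon$, and let $\psi(u)=ue^{-u^2/(2h^2)}$ be the Welsch score of robust regression. With $P_x=I-xx^\top$, compute

$$W_i=\psi(y_i-\langle a_i,x\rangle)+\psi(-y_i-\langle a_i,x\rangle),\qquad x^+=x+\frac1{m\alpha}\sum_{i=1}^mW_iP_xa_i .$$

If sample $i$ has label $k$, then $W_i=\sum_\pm\psi(\langle a_i,\pm x_k-x\rangle)$. For any $v\neq0$, Gaussian integration gives

$$\mathbb E\big[a\,\psi(\langle a,v\rangle)\big]=\Big(1+\frac{\|v\|^2}{h^2}\Big)^{-3/2}v,\qquad \mathbb E\,\psi(\langle a,v\rangle)^2\le\min\Big\{\|v\|^2,\frac{h^3}{\|v\|}\Big\}. \tag{C.1}$$

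Write $q_k=\langle x,x_k\rangle$ and $\omega_k^\pm=h^3(h^2+2\mp2q_k)^{-3/2}$. Then

$$\mathbb Ex^+=x+P_x\sum_k\frac{\alpha_k}\alpha(\omega_k^+-\omega_k^-)\,x_k .$$

For $k\ge2$ we have $|q_k|\le1/2$, so $|\omega_k^+-\omega_k^-|\le6h^3|q_k|$. Since $\alpha_k\le\alpha$, the sum of these terms has norm at most $6h^3\|X\|^2\le7h^3$. This bound does not depend on $\ell$. For $k=1$,

$$|\omega_1^+-\omega_1^--1|\le0.015+h^3,\qquad\|P_xx_1\|\le\epsilon,\qquad\|x+P_xx_1-x_1\|\le\epsilon^2/2 .$$

Altogether $\|\mathbb Ex^+-x_1\|\le\epsilon/8$.

We now bound the fluctuation. By (C.1), $\mathbb EW_i^2\le2\alpha\epsilon^2+4h^3$. The bounded weight $W_i$ depends on $a_i$ only through its projection on the span of $x,x_1,\dots,x_\ell$. Inside this span, the fluctuation of $x^+$ is $o(1)$ by Chebyshev's inequality. On the orthogonal complement it is conditionally Gaussian, with variance $\sum_iW_i^2/(m\alpha)^2$ in each coordinate. Hence w.h.p.

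$$\|x^+-\mathbb Ex^+\|^2\le\frac{d\,(2\alpha\epsilon^2+4h^3)}{m\alpha^2}+o(1)\le\Big(\frac\epsilon8\Big)^2\qquad\text{for}\qquad m=\Big\lceil\frac{C_2d(\alpha+\epsilon)}{\alpha^2}\Big\rceil .$$

Normalizing $x^+$ at most doubles its distance to $x_1$, so the new error is at most $\epsilon/2$.

Repeat this with $\epsilon=\epsilon_0,\epsilon_0/2,\dots$ until $\epsilon\le c_2\alpha^4$, where $c_2$ is fixed in Step 3. This takes $O(\log(2/\alpha))$ iterations. The total number of samples is

$$O\Big(\frac d{\alpha^2}+\frac d\alpha\log\frac2\alpha\Big)=O\Big(\frac d{\alpha^2}\Big).$$

*Step 3: exact recovery.* Take $m=\lceil C_3d/\alpha\rceil$, and put $u_i=\langle a_i,x\rangle$. In this step $I_1$ and $A$ refer to the current batch. Keep the samples with $\big|y_i-|u_i|\big|\le\sqrt\epsilon$, and minimize the convex function

$$F(z)=\sum_{i\text{ kept}}\big|\operatorname{sign}(u_i)\,y_i-\langle a_i,z\rangle\big| .$$

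Let $B$ consist of the kept samples outside $I_1$, together with the samples in $I_1$ that are discarded or have $\operatorname{sign}(u_i)\ne\operatorname{sign}\langle a_i,x_1\rangle$.

A sample outside $I_1$ is kept with probability at most $2\sqrt\epsilon$, because $\|x\pm x_k\|\ge1$ for $k\ge2$. Each of the two failures within $I_1$ has probability at most $\epsilon$. So $|B|\le5\sqrt\epsilon\,m$ w.h.p.

For $N$ independent standard Gaussian rows, with $N/d$ above a universal constant, w.h.p. $\sum_i|\langle a_i,v\rangle|\ge N\|v\|/2$ for all $v$ [24, Lemma 2.1]. Also w.h.p. $|I_1|\ge\alpha m/2$ and $\|A\|\le3\sqrt m$. Therefore, for all $v$,

$$F(x_1+v)-F(x_1)\ge\sum_{i\in I_1}|\langle a_i,v\rangle|-2\sum_{i\in B}|\langle a_i,v\rangle|\ge\Big(\frac\alpha4-6\sqrt5\,\epsilon^{1/4}\Big)m\|v\|\ge\frac{\alpha m}8\|v\|,$$

provided that $c_2$ is small. Thus $x_1$ is the unique minimizer.

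By this linear growth, convex optimization finds a point within $n^{-4}$ of $x_1$ in polynomial time. W.h.p. all $y_i$ exceed $n^{-2}$, and so do all residuals $\big|y_i-|\langle a_i,x_1\rangle|\big|$ with $i\notin I_1$. The approximate minimizer therefore identifies $I_1$ and its signs. Solving a linear system then gives $x_1$. $\square$

### C.2 Iteration

Take $C=2C_0$ and suppose that $\delta\ge C\Delta_j$. For $i=1,\dots,j$, perform the following round.

1. Apply Proposition C.1 to all remaining samples, with largest weight $\alpha_i/R_i$.
2. Record the candidates that fit at least $d+1$ remaining samples. By Lemma B.1, each is a signal up to sign.
3. Delete the samples of the recorded candidate that fits the most.

Call a set of labels *admissible* for round $i$ if its weights are $\alpha_i,\dots,\alpha_\ell$. There is more than one such set only if weights are tied. The samples with labels in a fixed admissible set form a mixture with aspect ratio $\delta R_i$, and

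$$\delta R_i\Big(\frac{\alpha_i}{R_i}\Big)^2=\frac\delta{2s_i}\ge C_0 .$$

There are finitely many admissible sets. By a union bound, w.h.p. Proposition C.1 succeeds on all of them simultaneously, for each of their heaviest signals. Also w.h.p. $|I_k|>|I_{k'}|$ whenever $\alpha_k>\alpha_{k'}$.

On these events, induction shows that the input of round $i$ is exactly the sample set of an admissible set of labels. The round records every remaining signal of weight $\alpha_i$ and deletes the samples of one of them. No independence between rounds is needed. This proves the first claim.

If $\delta>\max\{s_j,C\Delta_{j-1}\}$, run $j-1$ rounds. Then either $x_j$ has been recorded, or it is a heaviest signal of the remaining mixture. In the second case Lemma B.3 applies, by the same union bound. $\square$

## D Computational lower bound (proof of Theorem 3.7)

**Part 1.** Given $X$ and $y$, the rows of $A$ are independent under $\mathbb P$. The mean of a polynomial in $a_i$ equals its Gaussian inner product with the formal series

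$$\sum_{m\ge0}H_{2m}(y_i)\sum_k\alpha_kH_{2m}(\langle a_i,x_k\rangle).$$

Multiply these series over $i$, keep the terms of total degree at most $N$, and average over $X$. The result represents the functional $f\mapsto\mathbb E_{\mathbb P}f$ on our class of polynomials, so its $L^2(\mathbb Q)$ norm is $\mathrm{Adv}_N$. By Hermite orthogonality,

$$\mathrm{Adv}_N^2=\mathbb E\sum_{m_1+\dots+m_n\le N/2}\ \prod_{i=1}^n\beta_{m_i},\qquad \beta_m=\sum_{k,k'}\alpha_k\alpha_{k'}\langle x_k,x'_{k'}\rangle^{2m}\in[0,1],$$

where $X'$ is an independent copy of $X$.

Choose $\epsilon>0$ and $\theta<1$ with $2\delta\alpha_1(\alpha_1+\epsilon)/(1-\epsilon)<\theta$. Consider the event that $\|\Sigma_{X'}\|\le\alpha_1+\epsilon$ and $\langle x_k,x'_{k'}\rangle^2\le\epsilon$ for all $k,k'$.

By concentration on the sphere, its complement has probability at most $e^{-c'd}$ for some $c'>0$ and all large $d$. The complement thus contributes at most $e^{-c'd}\binom{n+\lfloor N/2\rfloor}{n}$. This tends to zero if $N\le cd$ with $c$ small.

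On the event itself, with $\tau_k$ as in Appendix A, we have $\beta_1\le\alpha_1(\alpha_1+\epsilon)\sum_k\tau_k$. For large $d$ the sum is then at most

$$\Big(\sum_{m\ge0}\beta_m\Big)^n\le\exp\Big(\frac{n\beta_1}{1-\epsilon}\Big)\le\prod_ke^{\theta d\tau_k/2}\le\prod_k(1-\tau_k)^{-\theta d/2}.$$

Its expectation is bounded by (A.2).

**Part 2.** Suppose that a polynomial-time estimator attains overlap $\epsilon$ with $x_j$ w.h.p., at a ratio $\delta<s_i$ for some $i\le j$. Choose $\eta>0$ with $2(\delta R_i+2\eta)(\alpha_i/R_i)^2<1$. We construct a test for the weights $(\alpha_k/R_i)_{k\ge i}$ at ratio $\delta R_i+2\eta$, contradicting (H).

Set aside $\lfloor\eta d\rfloor$ of the input samples. Draw $n$ labels with probabilities $\alpha_1,\dots,\alpha_\ell$, and draw new signals $x_1,\dots,x_{i-1}$. Simulate the samples with labels below $i$, and fill the other positions with input samples. W.h.p. there are enough of them. Run the estimator on the result.

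For each vector $\hat x$ in its list, average $H_2(y)H_2(\langle a,\hat x\rangle)$ over the samples set aside. Conditionally on the signals and the list, this average has variance $O(1/d)$. Its mean under the null is zero. Under the alternative its mean is

$$\sum_{k\ge i}\frac{\alpha_k}{R_i}\langle\hat x,x_k\rangle^2,$$

which w.h.p. is at least $\alpha_j\epsilon^2$ for some $\hat x$ in the list. Reject the null if one of the averages exceeds $\alpha_j\epsilon^2/2$. Both error probabilities tend to zero. $\square$

## E Proofs of the corollaries

**Corollary 3.5.** Here $s_1=1/(2\alpha^2)\le1/\alpha$ and $s_2=1/(2(1-\alpha))$. Part 1 follows from Theorem 3.1 and Lemma B.3. If $\alpha\ge2/3$, then $1/\alpha\le s_2\le1/(1-\alpha)$, and Theorem 3.2 gives part 2. If in addition $1-\alpha\le1/(4C)$, then $s_2\ge C\Delta_1$. Theorem 3.6 gives $\delta_2^{\rm eff}\le s_2=\delta_2^{\rm it}$, which is part 3. $\square$

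**Corollary 3.8.** We have $\alpha_j\asymp j^{-\gamma}$. Theorem 3.2 gives $1/(2\alpha_j)\le\delta_j^{\rm it}\le1/\alpha_j$ for every $j$. For $j\le\ell/2$, we have $R_j\asymp j^{1-\gamma}$, and hence $\Delta_j\asymp j^{\gamma+1}$. Theorems 3.6 and 3.7 complete the first display.

Each of the three threshold sequences is therefore of order $j^p$ for $j\le\ell/2$, with $p\in\{\gamma,\gamma+1,2\gamma\}$. It is at least of order $\ell^p$ for larger $j$, since $1/\alpha_j$ and $\Delta_j$ are nondecreasing. Under the assumption on $\ell$, the set of $j$ whose threshold exceeds $\delta$ contains $\{j\ge C'\delta^{1/p}\}$ and is contained in $\{j\ge c'\delta^{1/p}\}$, where $c'$ and $C'$ depend only on $\gamma$. Its weight is of order $\delta^{-(\gamma-1)/p}$.

Finally, $R_j\ge j\,2^{-\gamma}\alpha_j\ge2\alpha_j$ for $2^{\gamma+1}\le j\le\ell/2$, so Remark 3.3 applies. $\square$
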